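# The transportation problem with exclusionary side constraints: a complexity classification for a fixed number of demand nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the Transportation Problem with Exclusionary Side Constraints (TPESC), for every fixed number $k\ge2$ of demand nodes, by the graphs that the exclusionary pairs form. Suppose these graphs come from a hereditary class. The problem is polynomially solvable if the class misses some disjoint union of edges, and strongly NP-hard if the class contains every disjoint union of three-vertex paths. For all remaining classes it is NP-hard and has a randomized pseudo-polynomial algorithm.

We also treat a single $H$-free graph common to all demand nodes, for every graph $H$. For $k\ge4$ the problem is strongly NP-hard unless $H$ is an induced subgraph of some $P_5+rP_1$ or $rP_3$. In those cases we give pseudo-polynomial algorithms, randomized for $rP_3$. For $k=3$ it is strongly NP-hard unless $H$ is a disjoint union of paths, in which case it is solvable in quasi-polynomial time for data given in unary.

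**Keywords:** Transportation problem; Exclusionary side constraints; Hereditary graph classes; Complexity

## 1 Introduction

In a transportation problem, given supplies must be shipped at least cost so as to meet given demands. In the variant studied here, each demand node lists pairs of supply nodes and may not be served by both members of a listed pair. This is the transportation problem with exclusionary side constraints (TPESC). It goes back to Cao [6], who used it to model container storage.

Goossens and Spieksma [14] established its complexity. When all demand nodes have the same pairs, they proved that the problem is NP-hard but pseudo-polynomially solvable for two demand nodes, and strongly NP-hard for three. Without that assumption, they showed that two demand nodes already rule out constant-factor approximation unless P = NP. Vancroonenburg et al. [22] later studied pairs that form a complete bipartite graph. Ficker et al. [12] allowed conflicts on both sides, and gave hardness and approximation results for several graph classes. For related problems with indivisible items, Bentz [4] and Chiarelli et al. [7] found pseudo-polynomial algorithms on particular classes, such as graphs of bounded treewidth.

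These results leave open which patterns of exclusion make the problem hard when there are few demand nodes. We answer this for all hereditary classes and, in the case of common pairs, for all classes defined by one forbidden induced subgraph.

### 1.1 Problem Statement

There is a set $S$ of $n$ supply nodes with positive integer supplies $s_i$, and a set $D=\{1,\dots,k\}$ of demand nodes with nonnegative integer demands $d_j$. Total supply equals total demand. Shipping one unit from $i$ to $j$ has a nonnegative integer cost $c_{ij}$. Each $j\in D$ has an *exclusionary set* $F_j$ of pairs of supply nodes, and we call $G_j=(S,F_j)$ its *exclusion graph*. The task is to minimize $\sum_{i,j}c_{ij}x_{ij}$ over all $x\ge0$ such that

$$\sum_j x_{ij}=s_i\quad(i\in S),\qquad \sum_i x_{ij}=d_j\quad(j\in D),$$

and $\{i:x_{ij}>0\}$ is independent in $G_j$ for every $j$. The exclusionary sets are *common* if all $G_j$ equal one graph $G$.

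Throughout, $k$ is a constant. Let $L$ be the maximum of the total supply and the largest cost. An algorithm is *pseudo-polynomial* if its running time is polynomial in $n$ and $L$. Our randomized algorithms never report a value that no feasible solution attains. They report the optimum with probability at least $1/2$, which repetition amplifies.

We write $P_t$ for the path on $t$ vertices, $+$ for disjoint union, and $rH$ for $r$ disjoint copies of $H$. A graph is *$H$-free* if it has no induced copy of $H$. A class is *hereditary* if it is closed under taking induced subgraphs. A *linear forest* is a disjoint union of paths, and a *cluster graph* is a disjoint union of cliques. The set of neighbors of vertices in $X$ is $N(X)$, and $N[X]=X\cup N(X)$.

### 1.2 Our results

**Theorem 1.1** *Fix $k\ge2$ and a hereditary class $\mathcal G$. Consider TPESC with $k$ demand nodes and $G_1,\dots,G_k\in\mathcal G$.*

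1. *If $rP_2\notin\mathcal G$ for some $r$, it is solvable in polynomial time.*
2. *If $rP_2\in\mathcal G$ for all $r$, but $rP_3\notin\mathcal G$ for some $r$, it is NP-hard and has a randomized pseudo-polynomial algorithm.*
3. *If $rP_3\in\mathcal G$ for all $r$, deciding feasibility is NP-complete, even with unit supplies.*

Unless NP = RP, the three cases have different complexity, and the boundaries do not depend on $k$. The randomization in case 2 is tied to a classical question. For cluster graphs and $k\ge3$, a deterministic pseudo-polynomial algorithm exists if and only if bipartite Exact Matching is in P (Theorem 3.4).

**Theorem 1.2** *Fix $k\ge2$ and a graph $H$. Consider TPESC with $k$ demand nodes and a common $H$-free exclusion graph.*

1. *It is polynomially solvable if $H$ is an induced subgraph of some $rP_2$, and NP-hard otherwise.*
2. *It has a pseudo-polynomial algorithm if $H$ is an induced subgraph of some $P_5+rP_1$, and a randomized one if $H$ is an induced subgraph of some $rP_3$.*
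3. *For $k\ge4$, it is strongly NP-hard for every $H$ not covered by part 2.*
4. *For $k=3$, it is solvable in time $n^{O(\log^2n)}L^{O(1)}$ if $H$ is a linear forest, and strongly NP-hard otherwise.*

For $k=2$, the algorithm of [14] is pseudo-polynomial for every $H$. Theorem 1.2 thus extends the two-versus-three theorem of [14] to all pairs $(k,H)$. It also reveals a second threshold. For $P_6$-free graphs, four demand nodes give strong NP-hardness, while three do not unless NP has quasi-polynomial algorithms.

The closest results concern graph coloring. For $k\ge5$, the graphs $rP_3$ and $P_5+rP_1$ delimit the polynomial cases of list $k$-coloring (Chudnovsky et al. [8], building on Couturier et al. [10]) and of its maximum-weight version (Galby et al. [13]). Those problems have one graph, indivisible vertices, and no prescribed weights for the color classes, so their algorithms do not solve TPESC. Our algorithms do build on methods from this literature, which we credit where they are used.

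Two cases remain open. For $k=3$ and a general linear forest $H$, our bound is only quasi-polynomial. A recent preprint [23] solves minimum-cost list 3-coloring of $P_t$-free graphs in polynomial time, and we do not know whether it extends to prescribed demands. We also do not classify the case in which only one $F_j$ is nonempty.

Section 2 removes the splitting of supplies. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2.

## 2 From shipments to colorings

A supply node is *split* if it ships to more than one demand node.

**Lemma 2.1** *A feasible instance has an integral optimal solution with at most $k-1$ split nodes.*

**Proof.** The feasible region is a finite union of polytopes, so an optimal solution exists. Consider the ordinary transportation problem restricted to the support of that solution. All its solutions satisfy the exclusionary constraints. It has an optimal vertex, which is integral and whose support is a forest. This forest has at most $n+k-1$ edges, and every supply node is on at least one of them. Hence at most $k-1$ supply nodes are on two or more. ∎

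A *list instance* consists of a set $U\subseteq S$, lists $\Lambda(v)\subseteq D$, and nonnegative integer weights $w(v,j)$. A *coloring* is a map $\varphi:U\to D$ such that $\varphi(v)\in\Lambda(v)$ for all $v$, and $\varphi^{-1}(j)$ is independent in $G_j$ for all $j$. Its weight is $\sum_v w(v,\varphi(v))$. The *spectrum* is the set of weights of all colorings. We let $W$ denote an upper bound on the weight of any map $U\to D$.

**Lemma 2.2** *TPESC reduces, in pseudo-polynomial time, to computing the spectra of at most $(n+1)^{k-1}(L+1)^{k(k-1)}$ list instances with $W=(L+1)^{k+2}$.*

**Proof.** Enumerate all sets $T\subseteq S$ with $|T|\le k-1$, and all integral ways of shipping the supply of $T$. Let $T_j$ be the set of nodes of $T$ that ship to $j$, and let $d'_j$ be the remaining demand at $j$. Discard the choice if some $d'_j$ is negative or some $T_j$ is not independent in $G_j$. Otherwise put $U=S\setminus T$ and $M=L+1$, and define

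$$\Lambda(v)=\{j: v\text{ has no }G_j\text{-neighbor in }T_j\},\qquad w(v,j)=s_vM^{j-1}+c_{vj}s_vM^k .$$

Read a coloring as sending all supply of $v$ to $\varphi(v)$. If it delivers $\ell_j$ units to each node $j$ at total cost $\gamma$, its weight is $\sum_j\ell_jM^{j-1}+\gamma M^k$. Since $\ell_j<M$ and $\gamma\le L^2$, this weight is less than $W$ and determines $\ell_1,\dots,\ell_k,\gamma$.

The cheapest completion without further split nodes therefore costs the least $\gamma$ for which $\sum_jd'_jM^{j-1}+\gamma M^k$ is in the spectrum. By Lemma 2.1, the best of all choices is optimal. ∎

An optimal solution can be recovered by shrinking the lists to singletons, one node at a time, while keeping the desired weight in the spectrum.

We will use two immediate rules. Each takes time polynomial in $W$ and in the number of spectra combined.

* **Union rule.** Suppose several instances arise by shrinking lists, and every coloring survives in at least one of them. Then the spectrum is the union of their spectra.
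* **Sum rule.** Suppose $U$ is partitioned so that, for each $j$, no edge of $G_j$ joins vertices of different parts that both have $j$ in their lists. Then the spectrum consists of all sums of one element from the spectrum of each part.

## 3 TPESC with arbitrary exclusionary sets

Here each demand node may have its own graph, as happens when warehouses follow different safety rules. We first locate the boundary of polynomial solvability, then give the pseudo-polynomial algorithm, and finally prove strong NP-hardness. A hereditary class that does not contain a graph $H$ consists of $H$-free graphs, so Theorems 3.1, 3.3 and 3.5 together give Theorem 1.1.

**Theorem 3.1** *Fix $k\ge2$. For fixed $r$, TPESC with $rP_2$-free exclusion graphs is polynomially solvable. If the exclusion graph is common and is a disjoint union of edges, TPESC is NP-hard.*

**Proof.** An $rP_2$-free graph has $n^{O(r)}$ maximal independent sets [3], and these can be listed with polynomial delay [21]. For each choice of maximal independent sets $I_j$ of $G_j$, $j\in D$, solve the ordinary transportation problem in which only $I_j$ may serve $j$. Every solution found is feasible, and every feasible solution is allowed by some choice.

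For $k=2$, the second statement is proved in [14]: the reduction there from Even-Odd Partitioning produces a common graph that is a disjoint union of edges. For larger $k$, add demand nodes with demand zero. ∎

The algorithm for $rP_3$-free graphs uses the following result. It originates with Lozin and Mosca for $r=2$ and with Lozin for general $r$. A full proof is given by Galby et al. [13, Lemma 8].

**Lemma 3.2** *Fix $r$. For an $rP_3$-free graph on $n$ vertices, one can compute in time $n^{O(r)}$ a family of $n^{O(r)}$ vertex sets such that each member induces a cluster graph and each independent set lies in some member.*

Take a list instance with $U\ne\emptyset$ in which all $G_j$ are $rP_3$-free. Apply Lemma 3.2 to each $G_j[U]$, and enumerate all tuples $(X_1,\dots,X_k)$ with $X_j$ in the $j$th family. By the union rule, it suffices to find, for each tuple, the weights of the colorings with $\varphi^{-1}(j)\subseteq X_j$ for all $j$.

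As in [8, 13], these colorings are matchings. Form a bipartite graph $B$ whose left side is $U$. Its right side has a vertex $(j,Q)$ for each $j$ and each component $Q$ of $G_j[X_j]$. Join $v$ to $(j,Q)$ by an edge of weight $w(v,j)$ if $v\in Q$ and $j\in\Lambda(v)$. A subset of $X_j$ is independent in $G_j$ exactly when it meets each component at most once. Hence the colorings in question correspond to the matchings that cover $U$, with the same weights.

Let $q$ be the size of the right side. If $q<|U|$, there is no such matching. Otherwise add $q-|U|$ left vertices, joined to all right vertices by edges of weight zero. We now need the set of weights of the perfect matchings of $B$.

For this we use the determinant method for exact matching problems [5, 19]. Let $A$ be the $q\times q$ matrix with entry $y_ez^{w_e}$ for each edge $e$ of weight $w_e$, and zero elsewhere, where $z$ and the $y_e$ are indeterminates. Distinct perfect matchings contribute distinct monomials in the $y_e$ to $\det A$. So the coefficient of $z^a$ is a nonzero polynomial, of degree $q$, exactly when some perfect matching has weight $a$.

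Substitute independent uniform values from $\{1,\dots,2q\}$ for the $y_e$. A zero coefficient stays zero. By the Schwartz–Zippel lemma, a nonzero coefficient stays nonzero with probability at least $1/2$. The resulting polynomial in $z$ has degree at most $W$, and interpolation computes it in time polynomial in $q\le kn$ and $W$.

Thus we report only elements of the spectrum, and each element is reported with probability at least $1/2$. Applying this in Lemma 2.2 to the element that encodes an optimal solution, we obtain the following.

**Theorem 3.3** *For fixed $k$ and $r$, TPESC with $rP_3$-free exclusion graphs has a randomized pseudo-polynomial algorithm.*

Removing the randomness leads to the following problem.

**Bipartite Exact Matching**
*Input:* a bipartite graph with sides $X$ and $Y$ of equal size, an edge set $E$ in which some edges are red, and an integer $K$.
*Question:* is there a perfect matching with exactly $K$ red edges?

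Du [11] has announced a deterministic polynomial algorithm for it. We have not verified that preprint and do not rely on it.

**Theorem 3.4** *If Bipartite Exact Matching is in P, then Theorem 3.3 holds with a deterministic algorithm. Conversely, suppose that for some fixed $k\ge3$, TPESC with cluster graphs has a deterministic pseudo-polynomial algorithm. Then Bipartite Exact Matching is in P.*

**Proof.** For the first statement, replace each edge $e$ of $B$ by a path with $2w_e+1$ edges, and color $w_e$ of its odd-numbered edges red. Perfect matchings of weight $a$ then correspond to perfect matchings with $a$ red edges.

For the converse, we may assume that vertices of $X$ have degree at most three. Indeed, a vertex of larger degree can be replaced by two vertices, one taking two of its edges and the other taking the rest, both joined by non-red edges to a new vertex of $Y$. This preserves the possible numbers of red edges, and we repeat it as needed.

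Replace each edge $e=xy$ by a path $x,\sigma_e,a_e,\tau_e,b_e,y$. Perfect matchings of the old and new graphs correspond, with $e$ used exactly when $b_ey$ is used. The vertices of $X$, the $a_e$ and the $b_e$ become supply nodes. Node $b_e$ has supply 2 if $e$ is red, and all other supplies are 1. Call the remaining vertices *slots*. There are as many slots as supply nodes.

Give each slot a type in $\{1,2,3\}$. Vertices of $Y$ get type 1. The slots $\sigma_e$ adjacent to one vertex of $X$ get distinct types. Slot $\tau_e$ gets a type in $\{2,3\}$ different from that of $\sigma_e$. The slots adjacent to any one supply node now have distinct types.

In $G_j$, let the neighbors of each slot of type $j$ form a clique. These cliques are disjoint, so $G_j$ is a cluster graph. Put $c_{ij}=0$ if $i$ is adjacent to a slot of type $j$, and $c_{ij}=1$ otherwise. Demand nodes $j>3$ have demand zero.

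In a solution of cost zero, each supply node ships through at least one adjacent slot, and each slot is used by at most one supply node. By counting, the solution is a perfect matching. Conversely, every perfect matching gives a shipment of cost zero that respects the exclusionary constraints. The amount it delivers to node 1 is the number $n_1$ of slots of type 1, plus the number of red edges in the original matching. So set $d_1=n_1+K$ and try all divisions of the remaining supply into $d_2$ and $d_3$. The answer is yes exactly when one of these instances has optimum zero. ∎

We now show that the condition in Theorem 3.3 cannot be relaxed.

**Theorem 3.5** *Feasibility of TPESC is NP-complete for two demand nodes and unit supplies, even if $G_1$ is a disjoint union of copies of $P_3$ and $G_2$ has maximum degree one.*

**Proof.** Membership in NP follows from Lemma 2.1. We reduce from the following NP-complete problem.

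**Independent Set**
*Input:* a graph $\Gamma=(V,E)$ and an integer $K\le|V|$.
*Question:* does $\Gamma$ have an independent set of size $K$?

For a vertex $v$ of degree $\delta_v$, create $2\delta_v+1$ triples $(a_{v,t},b_{v,t},p_{v,t})$ of supply nodes, with $t$ taken modulo $2\delta_v+1$. Label $\delta_v$ of these triples with the edges at $v$, and call them *edge triples*. Call the other $\delta_v+1$ *counting triples*.

* $F_1$ contains $\{a_{v,t},b_{v,t}\}$ for every triple, $\{a_{v,t},p_{v,t}\}$ for every edge triple, and $\{b_{v,t},p_{v,t}\}$ for every counting triple.
* $F_2$ contains all pairs $\{b_{v,t},a_{v,t+1}\}$. For each $e\in E$, it also contains the pair of $p$-nodes of the two triples labeled $e$.

The two graphs have the stated form. With $m=4|E|+|V|$ triples in total, put $d_1=m+2|E|+K$ and $d_2=3m-d_1$.

Let $I$ be an independent set of size $K$. For $v\in I$, send its $a$-nodes and the $p$-nodes of its counting triples to node 1. For $v\notin I$, send its $b$-nodes and the $p$-nodes of its edge triples to node 1. Send everything else to node 2. No pair of $F_1$ is violated, and neither is any pair $\{b_{v,t},a_{v,t+1}\}$. The pair of $F_2$ belonging to an edge could be violated only if both ends were in $I$. Node 1 receives $m+\sum_v\delta_v+|I|=d_1$ units, so the instance is feasible.

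Conversely, take an integral feasible solution, which exists by Lemma 2.1 if any feasible solution does. If $a_{v,t}$ goes to node 1, then $b_{v,t}$ goes to node 2, and so $a_{v,t+1}$ goes to node 1. Hence there are two possibilities for each $v$. Either all its $a$-nodes go to 1 and all its $b$-nodes to 2, or all its $a$-nodes go to 2 and, by $F_2$, all its $b$-nodes to 1. Let $I$ be the set of vertices of the first kind.

For $v\in I$, the $p$-nodes of its edge triples go to node 2. So $I$ is independent, and each $v\in I$ sends at most $\delta_v+1$ of its $p$-nodes to node 1. For $v\notin I$, the $p$-nodes of its counting triples go to node 2, so at most $\delta_v$ go to node 1. Therefore $d_1\le m+2|E|+|I|$, that is, $|I|\ge K$. ∎

Both graphs are induced subgraphs of some $rP_3$. Adding demand nodes with demand zero and graph $G_1$ gives part 3 of Theorem 1.1 for every $k\ge2$. Since feasibility is hard, no polynomial-time approximation with any ratio exists for these classes unless P = NP.

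## 4 TPESC with common exclusionary sets

Common sets arise in the procurement application of [14]. A coloring in the sense of Section 2 is now a proper list coloring of $G[U]$.

Part 1 of Theorem 1.2 follows from Theorem 3.1: if $H$ is not an induced subgraph of any $rP_2$, then every $rP_2$ is $H$-free. Theorem 3.3 covers $rP_3$-free graphs. We give two further algorithms and then prove the hardness statements.

The first algorithm is for $(P_5+rP_1)$-free graphs, where we may take $r\ge1$. It follows the dominating-set approach of Hoàng et al. [15] and Couturier et al. [10], with a branching step modeled on that of Chudnovsky et al. [9]. What we need is that the branching retains every coloring.

Suppose all lists lie in a palette $\Pi\subseteq D$. We compute the spectrum by recursion on $|\Pi|$. If $U$ is empty, the spectrum is $\{0\}$. If $\Pi$ is empty and $U$ is not, the spectrum is empty. By the sum rule, we may treat the components of $G[U]$ separately, so assume that $G[U]$ is connected.

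If a coloring exists, then $G[U]$ has a dominating set of size at most $h=\max(k,r+4)$. To see this, suppose first that $G[U]$ contains an induced $P_5$, say $P$. Add to $P$ a maximal independent set of $G[U]-N[P]$. This set has at most $r-1$ vertices, and the union is dominating. Otherwise we use the theorem of Bacsó and Tuza [2] that a connected $P_5$-free graph has a dominating clique or a dominating $P_3$. A clique has at most $k$ vertices if a coloring exists.

We search exhaustively for a dominating set $X=\{x_1,\dots,x_m\}$ with $m\le h$, and return the empty spectrum if there is none. Partition $U\setminus X$ into $A_1,\dots,A_m$, placing each vertex in $A_i$ for the least $i$ such that it is adjacent to $x_i$. For $i<i'$, the vertex $x_i$ is adjacent to all of $A_i$ and to none of $A_{i'}$.

**Lemma 4.1** *Let $\varphi$ be a coloring, let $i<i'$ and $c\in\Pi$, and put $I=A_i\cap\varphi^{-1}(c)$. There is a set $Z\subseteq I$ with $|Z|\le k(r+1)$ and $N(Z)\cap A_{i'}=N(I)\cap A_{i'}$.*

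**Proof.** Fix a color $c'$ and put $J=A_{i'}\cap\varphi^{-1}(c')$. Choose a minimal $Z'\subseteq I$ with $N(Z')\cap J=N(I)\cap J$. By minimality, every $z\in Z'$ has a neighbor $z^*\in J$ that is adjacent to no other vertex of $Z'$.

Suppose $Z'$ contains distinct vertices $z_1,\dots,z_{r+2}$. Since $I$ and $J$ are independent, $z_1^*,z_1,x_i,z_2,z_2^*$ is an induced path. Together with $z_3^*,\dots,z_{r+2}^*$, it induces $P_5+rP_1$, a contradiction. So $|Z'|\le r+1$. Take $Z$ to be the union of these sets over all $c'$. ∎

Now enumerate all proper colorings of $X$ from the lists. Also enumerate all choices of sets $Z_{i,i',c}\subseteq A_i$ of size at most $k(r+1)$, one for each $i<i'$ and $c\in\Pi$. For each combination, shrink the lists as follows.

1. Reduce the list of each $x_i$ to its chosen color, and remove that color from the lists of its neighbors.
2. For each $i<i'$ and $c$, write $Z=Z_{i,i',c}$. Remove $c$ from the list of every vertex in $A_{i'}\cap N(Z)$, and from the list of every vertex of $A_i$ that has a neighbor in $A_{i'}\setminus N(Z)$.

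Every coloring $\varphi$ survives in the branch given by its restriction to $X$ and the sets of Lemma 4.1. Indeed, in that branch a vertex of $N(Z)$ has a neighbor of color $c$. Moreover, a vertex of $A_i$ with color $c$ has all its neighbors in $A_{i'}$ inside $N(Z)$. So the union rule applies.

In every branch, consider an edge $uv$ with $u\in A_i$ and $v\in A_{i'}$, where $i<i'$, and any color $c$. Either $v\in N(Z_{i,i',c})$ and $c$ is removed at $v$, or $c$ is removed at $u$. Thus $u$ and $v$ have disjoint lists. By step 1, the same holds for edges that meet $X$. The sum rule therefore applies to the parts $\{x_1\},\dots,\{x_m\},A_1,\dots,A_m$.

No list in $A_i$ contains the color of $x_i$, so we can recurse on $A_i$ with a smaller palette. The recursion has depth at most $k$, and each call makes polynomially many subcalls. With Lemma 2.2, this proves the following.

**Theorem 4.2** *For fixed $k$ and $r$, TPESC with a common $(P_5+rP_1)$-free exclusion graph has a deterministic pseudo-polynomial algorithm.*

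The second algorithm is for $k=3$ and $P_t$-free graphs. It is the path-counting branching of Pilipczuk, Pilipczuk and Rzążewski [20], carried out on spectra. We include the analysis, because their result is not stated for prescribed weights. We use the following fact, due to Gyárfás (see [20, Theorem 3]): a connected $P_t$-free graph on $m$ vertices has a set $X$ of at most $t$ vertices such that every component left after deleting $N[X]$ has at most $m/2$ vertices.

We *simplify* a list instance as follows. An empty list makes the spectrum empty. A vertex $v$ with list $\{c\}$ is deleted, $c$ is removed from the lists of its neighbors, and the spectrum is shifted by $w(v,c)$. When neither step applies, we split the instance into components by the sum rule. Each recursive call thus receives a connected graph whose lists all have at least two colors. A single vertex is handled directly, so let the graph have $m\ge2$ vertices.

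For each pair $\{u,v\}$ of vertices, let $\mathcal B_{uv}$ be the set of pairs $(Q,\psi)$, where $Q$ is an induced $u$–$v$ path and $\psi$ picks a color from the list of each vertex of $Q$. The labeling $\psi$ need not be proper. We have $1\le|\mathcal B_{uv}|\le(3m)^t$. For $c\in\Lambda(x)$, say that $(x,c)$ *hits* $(Q,\psi)$ if $Q$ contains $x$, or contains a neighbor $y$ of $x$ with $\psi(y)=c$. Put $\varepsilon=1/(9t)$.

**Lemma 4.3** *Some $(x,c)$ hits at least $\varepsilon|\mathcal B_{uv}|$ members of $\mathcal B_{uv}$ for at least $\frac1{6t}\binom m2$ pairs $\{u,v\}$.*

**Proof.** Take $X$ as above. At most $\frac m2(\frac m2-1)\le\frac12\binom m2$ pairs lie within a component left after deleting $N[X]$. For any other pair $\{u,v\}$, every induced $u$–$v$ path $Q$ contains a vertex $y\in N[x]$ for some $x\in X$.

Two lists of size at least two in $\{1,2,3\}$ intersect, so there is a color $c\in\Lambda(x)\cap\Lambda(y)$. Then $(x,c)$ hits at least a third of the labelings of $Q$. Hence the at most $3t$ pairs $(x,c)$ with $x\in X$ together hit at least a third of $\mathcal B_{uv}$, and one of them hits at least an $\varepsilon$ fraction. Averaging over these at most $3t$ pairs once more proves the lemma. ∎

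Find such a pair $(x,c)$ by enumeration. In the *positive* branch, replace $\Lambda(x)$ by $\{c\}$. In the *negative* branch, remove $c$ from $\Lambda(x)$. Simplify both instances, recurse, and apply the union rule. This computes the spectrum.

To count the calls, fix one with $\nu$ vertices. Call it, or any descendant, *large* if it has more than $\nu/2$ vertices. Each branch of a large call produces at most one large child. The total list size drops at every step, so a chain of large calls has length at most $3\nu$.

Give a call the potential $\sum_{\{u,v\}}\ln(1+|\mathcal B_{uv}|)$. This is nonnegative and initially $O(\nu^2\log\nu)$. It never increases from a call to its child, because each set $\mathcal B_{uv}$ can only shrink or disappear. In a positive branch, every member that is hit disappears. For $b\ge1$ we have

$$1+(1-\varepsilon)b\le(1-\varepsilon/2)(1+b).$$

By Lemma 4.3, a positive step from a large call with $m$ vertices therefore lowers the potential by at least $\frac{\varepsilon}{12t}\binom m2=\Omega(\nu^2)$. So a chain of large calls has $O(\log\nu)$ positive steps.

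A large call is determined by its sequence of positive and negative steps, so there are $\nu^{O(\log\nu)}$ large calls. Each has at most $2\nu$ children. The maximum number $T(\nu)$ of calls for at most $\nu$ vertices thus satisfies $T(\nu)\le\nu^{O(\log\nu)}\,(1+T(\lfloor\nu/2\rfloor))$, which gives $T(n)=n^{O(\log^2n)}$. Each call takes time polynomial in $n$ and $W$.

Every linear forest is an induced subgraph of some path. With Lemma 2.2, we obtain the following.

**Theorem 4.4** *For a fixed linear forest $H$, TPESC with three demand nodes and a common $H$-free exclusion graph is solvable in time $n^{O(\log^2n)}L^{O(1)}$.*

Both hardness proofs use the same padding. Take a graph on $m$ vertices with a cost for each vertex and each of $k$ colors. Add $(k-1)m$ isolated vertices whose costs are all zero. Give every vertex supply 1 and every demand node demand $m$.

Each proper $k$-coloring extends to a feasible solution of the same cost, because the new vertices can fill the remaining demand. Conversely, each integral feasible solution gives a proper $k$-coloring of the same cost. By Lemma 2.1, TPESC thus solves minimum-cost $k$-coloring. If a graph $H'$ has no isolated vertices, padding preserves $H'$-freeness.

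**Theorem 4.5** *If $k\ge3$ and $H$ is not a linear forest, then feasibility of TPESC with a common $H$-free exclusion graph is NP-complete, even with unit supplies.*

**Proof.** The graph $H$ contains an induced subgraph $H'$ that is a cycle or the claw $K_{1,3}$. For each $k\ge3$, deciding $k$-colorability is NP-complete on graphs whose girth exceeds any fixed bound [17]. It is also NP-complete on line graphs [16, 18], which are claw-free. Hence it is NP-complete on $H'$-free graphs. Padding gives an $H'$-free, and therefore $H$-free, instance of TPESC. ∎

**Theorem 4.6** *For every $k\ge4$, TPESC with a common exclusion graph that is both $P_6$-free and $(P_4+P_2)$-free is strongly NP-hard, even with unit supplies.*

**Proof.** We use a complete bipartite graph with connectors of degree two. This device is familiar from hardness proofs for list coloring, such as the one for five colors in [10]. We reduce from the following NP-complete problem.

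**Vertex Cover**
*Input:* a graph $\Gamma=(V,E)$ and an integer $K\le|V|$.
*Question:* is there a set of at most $K$ vertices that meets every edge?

Start with the complete bipartite graph whose sides are $V$ and $E$. For each edge $e=uv$, with its ends in a fixed order, add a connector $y_{e,u}$ adjacent to $e$ and $u$, and a connector $y_{e,v}$ adjacent to $e$ and $v$. The *permitted* colors are:

* $\{1,2\}$ for each vertex in $V$, and $\{3,4\}$ for each vertex in $E$;
* $\{1,3\}$ for $y_{e,u}$, and $\{1,4\}$ for $y_{e,v}$.

Color 2 costs 1 at vertices of $V$. Every other permitted color costs 0, and every color that is not permitted costs $|V|+1$.

Given a vertex cover $C$, color $C$ with 2 and $V\setminus C$ with 1. Consider an edge $e=uv$. If $u\in C$, give $y_{e,u},e,y_{e,v}$ the colors $1,3,4$. Otherwise $v\in C$, and we give them the colors $3,4,1$. This is a proper coloring of cost $|C|$.

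Conversely, a proper coloring of cost at most $K$ uses only permitted colors. If both ends of $e=uv$ had color 1, its connectors would have colors 3 and 4, leaving no color for $e$. So the vertices of $V$ with color 2 form a vertex cover of size at most $K$.

It remains to check the forbidden subgraphs. The two neighbors of a connector are adjacent, so a connector cannot be an interior vertex of an induced path. The interior of an induced $P_6$ would therefore be an induced $P_4$ in a complete bipartite graph, which is impossible.

Next, every edge of the constructed graph has an end in $V$ or in $E$. If it has an end in $V$, the vertices with no neighbor on the edge lie among $V$ and the connectors. If it has an end in $E$, they lie among $E$ and the connectors. Each of these two sets induces a disjoint union of stars, which has no $P_4$. So there is no induced $P_4+P_2$. Padding completes the proof. ∎

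To finish the proof of Theorem 1.2, let $k\ge4$ and suppose that $H$ is an induced subgraph of no $rP_3$ and of no $P_5+rP_1$. If $H$ is not a linear forest, Theorem 4.5 applies. Otherwise, $H$ has a component with at least four vertices. Either that component has at least six vertices, or another component contains an edge. So $H$ contains an induced $P_6$ or $P_4+P_2$, and the instances of Theorem 4.6 are $H$-free. This proves part 3. Part 2 follows from Theorems 3.3 and 4.2, and part 4 from Theorems 4.4 and 4.5.
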